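# Local Updates on Uniformly Split Data: Nearly Tight Dimension-Free Rates for the Localized SAM Random-Walk Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk optimizers save communication by making $K$ updates on a client in each of $T$ rounds. A rate of $1/\sqrt{KT}$ has been reported for one such method, Localized SAM. We ask what this method can achieve in the favorable case where the data are split uniformly at random, with $m\ge2$ samples on each of $n$ clients. We consider smooth nonconvex losses with bounded gradients in unrestricted dimension, optimally tuned hyperparameters, and the squared gradient norm averaged over the run. For the lazy walk on a ring with $n\gtrsim\log m$, the worst-case rate is, up to logarithmic factors,

$$\frac1{\sqrt{KT}}+\min\Big\{p^2,\frac{pn}{\sqrt T}\Big\},\qquad p=\min\Big\{1,\frac{K(\sqrt T+T/n)}{m}\Big\}.$$

Thus the effective heterogeneity is the fraction $p$ of local data already used. For every fixed ergodic doubly stochastic walk and fixed $m$ and $K$, we also determine the rate for large $T$ up to absolute constants. It equals the rate for the worst split. The lower bounds come from a smooth loss that makes the model record its samples, infer where they are stored, and then create heterogeneity aligned with the network.

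## 1 Introduction

In random-walk learning, one model travels through a network and is trained by whichever client holds it. Each move costs a transmission, so it is attractive to make several updates per visit. Localized SAM (Anonymous, n.d.) does this while keeping its adaptive preconditioners on the clients. It also uses sharpness-aware minimization (SAM) to counter overfitting to local data.

Its analysis and its experiments leave a gap. The stated bound is of order $1/\sqrt{KT}$, so it keeps improving with $K$, and it has a term that depends on the spectral gap. The experiments divide the samples uniformly among the clients, yet large $K$ gives worse models. At any fixed model, a uniform random split makes client gradients differ by only $O(1/\sqrt m)$ in root mean square. Those differences are also unrelated to the graph. One might therefore hope for a guarantee that keeps the speedup in $K$ and weakens the dependence on the network.

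We show how far this hope can be realized. The model depends on the samples it has seen, and a random walk keeps returning to them. On a nonconvex loss, this feedback can undo the random split and slow down optimization of the *training* loss.

Our contributions are the following.

- On a ring with $n\gtrsim\log m$ clients, we determine the worst-case rate of tuned Localized SAM for all $K$ and $T$, up to logarithmic factors.
- For every fixed ergodic doubly stochastic walk, we show that a random split is eventually as hard for this method as the worst split, up to an absolute constant.
- We construct smooth losses on which the optimizer can select any subset of the data as a function of its early samples. This reduces optimization lower bounds to inference about the split.

The lower bounds concern Localized SAM and constant-step random-walk SGD, not arbitrary algorithms. They use high dimension, and they measure the squared gradient norm averaged over the run, as the original analysis does.

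## 2 Related Works

With $Q=nm$ samples and one loss $\ell_z$ per sample, the problem is

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\frac1Q\sum_{z=1}^Q\ell_z(w)=\frac1n\sum_{i=1}^n\mathcal L_i(w),$$

where $\mathcal L_i$ averages the losses on client $i$. The active clients $i_0,i_1,\dots$ form a Markov chain with transition matrix $P$.

Johansson et al. (2010) analyze subgradient methods in this setting, and Sun et al. (2022) add adaptive steps. For nonconvex losses, Even (2023) obtains a leading term $\tilde O(\sqrt{\tau_{\rm mix}/T})$ and proves lower bounds involving hitting times. Yeh & Chen (2026) give lower bounds for several tokens. In those lower bounds, the adversary decides which function is on which client. Here the adversary chooses the dataset before it is split. Li et al. (2024) study shuffling at the level of distributions, where a complete shuffle removes all heterogeneity. That model does not include reuse of a finite local dataset.

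The closest techniques come from generalization lower bounds for nonsmooth convex problems. Feldman (2016) uses exponentially many nearly orthogonal directions, and Amir et al. (2021) steer gradient descent toward an overfitting solution. Livni (2024) and Vansover-Hager et al. (2025) encode past samples in the iterate. Abbe & Sandon (2020) use a related encoding to emulate algorithms with SGD. We borrow both the encoding idea and the nearly orthogonal directions. Our construction must also be smooth, tolerate the SAM perturbation, and recover the placement of the data from repeated samples. Our simple example for a large SAM radius follows the idea of Si & Yun (2023).

## 3 Random-Walk Learning on Uniformly Split Data

### 3.1 The Method

Let $n,m\ge2$, and let $P$ be irreducible, aperiodic and doubly stochastic. The samples are split uniformly at random into $n$ groups of $m$. The walk starts at a fixed client and is independent of the split. Write

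$$N=KT,\qquad \Lambda=\log(NQ),\qquad i(t)=i_{\lfloor t/K\rfloor}.$$

> **Algorithm 1** Localized SAM (Anonymous, n.d.), with $\eta,\delta>0$ and $\rho\ge0$.
>
> Set $w_0=0$ and $v^i=0$ for all $i$. For $t=0,\dots,N-1$:
> 1. Draw $z_t$ uniformly, with replacement, from the samples of client $i(t)$.
> 2. Set $\tilde w_t=w_t+\rho\nabla\ell_{z_t}(w_t)/\|\nabla\ell_{z_t}(w_t)\|$, where $0/0=0$.
> 3. Set $g_t=\nabla\ell_{z_t}(\tilde w_t)$ and $v^{i(t)}\leftarrow v^{i(t)}+g_t^2$, coordinatewise.
> 4. Set $w_{t+1}=w_t-\eta g_t/(v^{i(t)}+\delta)^{1/2}$, coordinatewise.

The communication cost is at most $T$ model transmissions. With $\rho=0$, $\eta=\alpha\sqrt\delta$ and $\delta\to\infty$, the method becomes random-walk SGD with step $\alpha$.

### 3.2 Convergence Analysis

We use the assumptions of the original analysis with normalized constants.

**Assumption 3.1** (Initial gap)**.** $\mathcal L(0)-\inf\mathcal L\le1$.

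**Assumption 3.2** (Gradients and smoothness)**.** Every $\nabla\ell_z$ has norm at most $1$ and is $1$-Lipschitz.

The variance and heterogeneity assumptions of that analysis follow from Assumption 3.2. The best guarantee that any analysis of Algorithm 1 can give under these assumptions is

$$\mathcal E^*=\inf_{\eta,\delta,\rho}\ \sup_{d,\,(\ell_z)}\ \mathrm{Err},\qquad \mathrm{Err}=\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal L(w_t)\|^2 .$$

The expectation includes the split. The hyperparameters may depend on $P,m,K,T$, but not on the dataset or its dimension. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 3.3** (Ring)**.** *Let $P$ be the walk on the $n$-cycle that stays put with probability $1/2$ and moves to each neighbor with probability $1/4$. Suppose $n\ge C\log m$. Define*

$$p=\min\Big\{1,\frac{K(\sqrt T+T/n)}m\Big\},\qquad \Phi=\frac1{\sqrt{KT}}+\min\Big\{p^2,\frac{pn}{\sqrt T}\Big\}.$$

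*Under Assumptions 3.1 and 3.2, for all $K,T\ge1$,*

$$c\,\Lambda^{-4}\,\Phi\ \le\ \mathcal E^*\ \le\ C\,\Phi .$$

The walk has typically visited its current client about $\sqrt T+T/n$ times. So $p$ is the order of the fraction of that client's data already used. Table 1 lists the resulting regimes.

*Table 1: Order of $\Phi$ on the ring.*

| Rounds | Data use | Rate |
|---|---|---|
| $T\le n^2$ | $K^5T^3\le m^4$ | $1/\sqrt{KT}$ |
| $T\le n^2$ | $K^5T^3\ge m^4$ | $\min\{1,K^2T/m^2\}$ |
| $T\ge n^2$ | $KT\le nm$ | $1/\sqrt{KT}+\min\{(KT/nm)^2,\ K\sqrt T/m\}$ |
| $T\ge n^2$ | $KT\ge nm$ | $n/\sqrt T$ |

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose $\mathcal E^*\le\varepsilon<c\Lambda^{-4}\min\{1,(K/m^2)^{1/3}\}$. Then $T\ge c\,n^2/(\varepsilon^2\Lambda^8)$.*

For comparison, $O(n^2/\varepsilon^2)$ rounds suffice for an arbitrary split with $K=1$ (Appendix A.1). Below the threshold in the corollary, random splitting and local updates together save at most logarithmic factors.

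For a general network, let $O_b\in\mathbb R^n$ count the visits to each client in $b$ rounds. Define

$$\Gamma=\lim_{b\to\infty}\frac1b\,\mathbb E\Big[\big(O_b-\tfrac bn\mathbf 1\big)\big(O_b-\tfrac bn\mathbf 1\big)^\top\Big],\qquad \tau=\max_{x\in\{\pm1\}^n}x^\top\Gamma x .$$

This limit is the usual asymptotic covariance of a finite ergodic chain, and it does not depend on the initial client.

**Theorem 3.5** (Every network)**.** *Fix $P$, $m$ and $K$. Under Assumptions 3.1 and 3.2, for all $T\ge T_0(P,m,K)$,*

$$c\sqrt{\frac{\tau+1/K}{T}}\ \le\ \mathcal E^*\ \le\ C\sqrt{\frac{\tau+1/K}{T}} .$$

*The upper bound also holds for every fixed split.*

Appendix A contains the proofs.

## 4 Consequences

### 4.1 Different Communication Networks

Suppose $P$ is symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots$ and orthonormal eigenvectors $\phi_k$. Then

$$\Gamma=\frac1n\sum_{k\ge2}\frac{1+\lambda_k}{1-\lambda_k}\phi_k\phi_k^\top,\qquad \operatorname{tr}\Gamma\le\tau\le\frac{1+\lambda_2}{1-\lambda_2}.$$

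For a lazy walk, $\operatorname{tr}\Gamma\ge1/2$. The large-$T$ rate is therefore $\Theta(\sqrt{\tau/T})$, whatever $K$ and $m$ are. This is $\Theta(1/\sqrt T)$ on an expander. On the ring, testing the sign of a slowest eigenvector gives $\tau=\Theta(n^2)$.

In particular, the $O(1/\sqrt{KT})$ bound in Corollary 3.8 of Anonymous (n.d.) cannot hold with constants independent of $K$ and the dimension, even for uniformly split data. The displayed bound has no dimension factor, although its derivation contains some.

### 4.2 Hyperparameter Sensitivity

Both upper bounds are attained by random-walk SGD. Tuning the SAM radius and the local preconditioners therefore improves the worst case by at most logarithmic factors in Theorem 3.3, and by constants in Theorem 3.5.

The choice of $K$ does matter before the walk mixes. For $T\le\min\{n^2,m^{4/3}\}$ on the ring, $\Phi$ is minimized at $K\asymp(m^4/T^3)^{1/5}$, where $\Phi\asymp(m^2T)^{-1/5}$. A larger $K$ makes $\Phi$ worse at the same communication cost.

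## 5 Conclusion

We determined the dimension-free rate of tuned Localized SAM on randomly split data. The result holds up to logarithms on rings with $n\gtrsim\log m$, and up to constants for long runs of any fixed ergodic doubly stochastic walk. On the ring, local updates give their full speedup while few samples are reused. In long runs, the random split gives no worst-case advantage beyond a constant.

## References

E. Abbe and C. Sandon. On the universality of deep learning. In *NeurIPS*, 2020.

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *COLT*, 2021.

Anonymous. Communication-efficient random-walk optimizer for decentralized learning. Manuscript under review, n.d.

M. Even. Stochastic gradient descent under Markovian sampling schemes. In *ICML*, 2023.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

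B. Johansson, M. Rabi, and M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM Journal on Optimization*, 20(3), 2010.

G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

B. Li, Y. Esfandiari, M. Schmidt, T. Alstrøm, and S. Stich. Synthetic data shuffling accelerates the convergence of federated learning under data heterogeneity. *TMLR*, 2024.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. In *NeurIPS*, 2024.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

T. Sun, D. Li, and B. Wang. Adaptive random walk gradient descent for decentralized optimization. In *ICML*, 2022.

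S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

T. Yeh and X. Chen. Multi-token random-walk learning via meeting-triggered information exchange. arXiv:2610.14716, 2026.

## A Proofs

We use the following standard estimates for the lazy ring. They follow from the local central limit theorem (Lawler & Limic, 2010):

$$P^j(i,i')\le C\big((j+1)^{-1/2}+n^{-1}\big),\qquad P^j(i,i)\ge c(j+1)^{-1/2}. \tag{1}$$

Also, for each fixed $c'>0$ there is $c''>0$ such that, for all sufficiently large $n$,

$$P^j(i,i')\ge c''/n\qquad\text{whenever } j\ge c'n^2. \tag{2}$$

By (1) and the Markov property, the number of visits to the starting client in $2T$ rounds has second moment at most $C(\sqrt T+T/n)^2$. Reversing the increments gives the same bound for the number of visits so far to the *current* client.

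### A.1 Upper Bounds

It suffices to analyze SGD. Indeed, with $\rho=0$ and $\eta=\alpha\sqrt\delta$, every coordinate step size lies in $[\alpha(1+N/\delta)^{-1/2},\alpha]$. By Assumption 3.2, the iterates converge to those of SGD as $\delta\to\infty$, uniformly over datasets and dimensions.

Divide the steps into blocks of length $B\le N$, extending the run to complete the last block. For a block starting at step $t$, put $\bar w=w_t$ and $d_i=\nabla\mathcal L_i(\bar w)-\nabla\mathcal L(\bar w)$.

**Lemma A.1.** *Suppose $\mathbb E\|B^{-1}\sum_{s=t}^{t+j-1}d_{i(s)}\|^2\le\nu$ for every block and every $j\le B$. Then SGD with $\alpha=1/(8B)$ has $\mathrm{Err}\le C(B/N+1/B+\nu)$.*

*Proof.* Let $g=\nabla\mathcal L(\bar w)$ and $E_j=B^{-1}\sum_{s=t}^{t+j-1}(\nabla\ell_{z_s}(\bar w)-g)$. The within-client sampling errors are martingale differences, so $\mathbb E\|E_j\|^2\le\nu':=2\nu+2/B$. By smoothness,

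$$w_{t+j}-\bar w=-\alpha jg-\tfrac18E_j-\alpha\sum_{s=t}^{t+j-1}\epsilon_s,\qquad\|\epsilon_s\|\le\|w_s-\bar w\|.$$

Put $G^2=\mathbb E\|g\|^2$ and $W^2=\max_{j\le B}\mathbb E\|w_{t+j}-\bar w\|^2$. Then $W\le(G+\sqrt{\nu'}+W)/8$, so $W\le(G+\sqrt{\nu'})/7$. Consequently,

$$\mathbb E[\mathcal L(w_{t+B})-\mathcal L(\bar w)]\le-\frac{G^2}8+\frac{G(\sqrt{\nu'}+W)}8+\frac{W^2}2\le-\frac{G^2}{20}+\frac{\nu'}6 .$$

Sum over blocks, and use $\mathbb E\|\nabla\mathcal L(w_{t+j})\|^2\le(G+W)^2$. ∎

View the split as a random bijection between samples and storage slots, with $m$ slots per client. The sequence of slots drawn is independent of this bijection.

**Lemma A.2.** *Condition on the entire sequence of slots. Suppose $k_i$ distinct slots of client $i$ were used before the block, and let $k=\sum_ik_i$. Then*

$$(\mathbb E\|d_i\|^2)^{1/2}\le C\big(k_i/m+k/Q+m^{-1/2}\big).$$

*Proof.* Condition also on the contents of the used slots, which determine $\bar w$. The vectors $\nabla\ell_z(\bar w)-\nabla\mathcal L(\bar w)$ have norm at most $2$ and sum to zero. The used slots contribute at most $2k_i/m$ to $\|d_i\|$.

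The other slots of client $i$ hold a sample without replacement from the unused vectors. The mean of those vectors has norm at most $\min\{2,2k/(Q-k)\}\le4k/Q$. The contribution of these slots has variance at most $4/m$. ∎

**Proof of the upper bound in Theorem 3.3.** We have $k/Q\le2p$. The estimate on visits gives $\mathbb E(k_{i(s)}/m)^2\le Cp^2$. If $p<1$, then $1/m\le p/(K\sqrt T)\le N^{-1/2}$. Hence $1/m\le\max\{p^2,N^{-1/2}\}$ in all cases.

By Jensen's inequality and Lemma A.2, we may take $\nu=C(p^2+N^{-1/2})$. Choosing $B=\lceil\sqrt N\rceil$ gives $\mathrm{Err}\le C(N^{-1/2}+p^2)$. This proves the claim unless $p>n/\sqrt T$ and $p^2>N^{-1/2}$, which we now assume.

Take $B=Kb$ with $b=\lceil\max\{pn\sqrt T,\sqrt{T/K}\}\rceil$, so that $n^2\le b\le T$. Let $\bar d=n^{-1}\sum_i\|d_i\|$. Lemma A.2 and Minkowski's inequality give $\mathbb E\bar d^{\,2}\le Cp^2$.

Condition on the split and the past. Since $\sum_id_i=0$, there is a vector-valued $f$ with $f-Pf=d$. The differences $f(i+1)-f(i)$ sum to zero around the ring, and consecutive differences change by $-4d_i$. Each therefore has norm at most $4n\bar d$. Numbering rounds from the start of the block,

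$$\sum_{r<j}d_{i_r}=f(i_0)-f(i_j)+\sum_{r<j}\big(f(i_{r+1})-Pf(i_r)\big).$$

The last sum is a martingale. For $j\le b$, the second moment of the left side is thus at most $C(n^4+bn^2)\bar d^{\,2}$. An incomplete round adds at most $n\bar d$ in norm. So we may take $\nu=Cp^2n^2/b$, and Lemma A.1 gives $\mathrm{Err}\le C\Phi$. ∎

For an arbitrary split and $T\ge n^2$, the same argument with $\bar d\le2$ and $b=\lceil n\sqrt T\rceil$ gives $\mathrm{Err}\le Cn/\sqrt T$.

**Proof of the upper bound in Theorem 3.5.** Nesterov (1998) proves that, for positive semidefinite $\Gamma$ and vectors $u_i$ of norm at most $1$,

$$\sum_{i,i'}\Gamma_{ii'}\langle u_i,u_{i'}\rangle\le\frac\pi2\max_{x\in\{\pm1\}^n}x^\top\Gamma x .$$

For any split, $\|d_i\|\le2$ and $\sum_id_i=0$. Conditionally on the past, we therefore have $\max_{j\le b}\mathbb E\|\sum_{r<j}d_{i_r}\|^2\le2\pi\tau b+o(b)$, uniformly in $(d_i)$. For $B=Kb$ with $b$ large, we may take $\nu=C(\tau+1/K)/b$. Choose $b=\lceil\sqrt{(\tau+1/K)T}\rceil$. ∎

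### A.2 A Smooth Loss That Remembers Its Samples

Let $N_0=\lfloor N/4\rfloor$. A *rule* is any map $\mathsf S$ from $\{1,\dots,Q\}^{N_0}$ to sets of samples. Write $S=\mathsf S(z_0,\dots,z_{N_0-1})$. Let $\mathcal F$ be generated by the split and by the clients and samples of the first $N_0$ steps. For an integer $1\le B\le N/5$, define

$$\mu_t=\frac1B\sum_{s=t}^{t+B-1}\mathbf 1\{z_s\in S\},\qquad 
R=\min_{N/2\le t\le3N/4}\mathbb E\Big[\min_{0\le q\le2|S|/Q}\mathbb E\big[(\mu_t-q)^2\mid\mathcal F\big]\Big].$$

**Proposition A.3.** *We always have $\mathcal E^*\ge c/N$. Moreover, for every rule and every such $B$,*

$$\mathcal E^*\ge c\min\{1/\Lambda,\ B/N,\ R\}.$$

*Proof.* **Step 1: reductions.** Give every sample the one-dimensional loss with derivative $(1/10-|x|)_+$. The first iterate shows that $\mathcal E^*\ge c/N$. If $\rho\ge1/10$, the algorithm never moves on this loss, and $\mathrm{Err}=1/100$. We may therefore assume $\rho<1/10$ and $N\ge C_1\Lambda$, for a large constant $C_1$.

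Next, replace each loss by $\ell_z(k^{-1/2}\sum_{j=1}^kw^{(j)})$, a function of $k$ copies of the variable. This preserves the assumptions and all gradient norms. The combined variable has the same SAM perturbation as before, and its update is $-\eta g_t/(v^{i(t)}/k+\delta)^{1/2}$.

Our sample gradients will never vanish, so all updates are continuous. There are finitely many sample sequences, and letting $k\to\infty$ reduces the claim to the recursion

$$w_{t+1}=w_t-\alpha\nabla\ell_{z_t}(\tilde w_t),\qquad\alpha=\eta/\sqrt\delta. \tag{3}$$

It suffices to satisfy Assumptions 3.1 and 3.2 with absolute constants in place of $1$. Dividing the losses by a constant only rescales $\alpha$ and $\mathrm{Err}$.

Fix a smooth odd function $\sigma$ with $0\le\sigma'\le1$, $\sigma(x)=x$ on $[-2,2]$, and $\sigma'=0$ outside $[-3,3]$. Let $\xi_z\in\mathbb R^2$ be the $Q$-th roots of unity, which sum to zero. Put $\gamma^2=\min\{1,1/(\alpha N)\}$ and consider

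$$\ell_z(\zeta,\chi)=\langle\xi_z,\zeta\rangle-\sigma(\gamma\chi).$$

Under (3), $\gamma\chi$ increases by $\alpha\gamma^2\le1/N$ per step, so $\mathrm{Err}=\gamma^2$. This settles the cases $\alpha N\le C_1\Lambda$ and $\alpha B\le1$. From now on,

$$\min\{\alpha,1\}N\ge C_1\Lambda,\qquad\alpha B\ge1,\qquad\gamma^2=1/(\alpha N).$$

**Step 2: the losses.** We need the following ingredients.

- Unit vectors $e_A\in\mathbb R^{12Q}$, one for each set $A$ of samples, with $|\langle e_A,e_{A'}\rangle|\le1/2$ for $A\ne A'$. Normalized random sign vectors work, since Hoeffding's inequality bounds the failure probability by $4^Qe^{-3Q/2}<1$.
- The functions $r_A(y)=10\langle e_A,y\rangle-9\|y\|$. The cones $\{r_A>0\}$ are disjoint, because each has half-angle less than $30^\circ$.
- A fixed smooth radial bump $\psi$, equal to $1$ within radius $1/4$ and to $0$ outside radius $1/2$.
- Functions $V$ and $H$ vanishing at $0$, with $V'(r)=\max\{0,\min\{r,20-r\}\}$ and $H'(x)=\max\{-1,\min\{x,1\}\}$.
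- A smooth function $U$ with $U=0$ below $6$, $U=1$ above $12$, and $0\le U'\le1/3$.

Set $a=(NQ)^{-4}$, $\kappa=a/\alpha\le aN$, $\theta=\rho\gamma^2/\sqrt{1+\gamma^2}$ and $h_{z,A}=\mathbf 1\{z\in A\}-|A|/Q$. For $w=(\zeta,\chi,u,y,x)\in\mathbb R^2\times\mathbb R\times\mathbb R^{N_0}\times\mathbb R^{12Q}\times\mathbb R$, define

$$\begin{aligned}
\ell_z(w)={}&\langle\xi_z,\zeta\rangle-\sigma(\gamma\chi)&&\text{(clock)}\\
&-\kappa z\sum_{j<N_0}\psi\big(N(\gamma\chi+\theta)-j\big)\,\sigma(u_j)&&\text{(record)}\\
&-a^2\sum_{\mathbf z\in\{1,\dots,Q\}^{N_0}}\psi(u/a-\mathbf z)\,\sigma(\langle e_{\mathsf S(\mathbf z)},y\rangle)&&\text{(select)}\\
&-\sum_AV(r_A(y))&&\text{(amplify)}\\
&+H(x)+\sigma(x)\sum_AU(r_A(y))\,h_{z,A}.&&\text{(respond)}
\end{aligned}$$

These losses do not depend on the split or on the realized walk.

Within each sum, the terms live on disjoint open sets and vanish, together with their gradients, outside them. It is thus enough to bound the derivatives of one term. The record term has gradient $O(\kappa QN)=O(N^{-2})$ and Hessian $O(\kappa QN^2)=O(1)$. In the select term, the factor $a^2$ compensates for two derivatives in $u$.

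On $\{r_A>0\}$ we have $\|\nabla r_A\|\le19$, $\|\nabla^2r_A\|\le9/\|y\|$, and $V'(r_A),U'(r_A)\le\|y\|$. Hence all the gradients are bounded and Lipschitz with absolute constants.

The linear term cancels in $\mathcal L$, the function $H$ is nonnegative, and all other terms are bounded. So $\mathcal L(0)-\inf\mathcal L\le C$. Finally, $\|\nabla\ell_z\|\ge\|\xi_z\|=1$ everywhere.

**Step 3: recording.** We claim that at each time $t\le N_0$,

$$\gamma\chi=t/N,\qquad u=a(z_0,\dots,z_{t-1},0,\dots,0),\qquad y=0,\qquad x=0.$$

Suppose this holds at some $t<N_0$. The last entry of $u$ is zero, so the select term vanishes near $w_t$. The gradient at $w_t$ is then the clock gradient plus the record gradient. The latter has norm $O(N^{-2})$ and nonpositive $u$-entries.

At the perturbed point, it follows that $\gamma\tilde\chi=t/N-\theta+O(N^{-2})$, that $|\tilde u_t|\le1$, and that the last entry of $\tilde u$ is nonpositive. The select term still vanishes there. In the record term, the bump with $j=t$ is locally equal to $1$ and the others vanish. The update therefore adds $1/N$ to $\gamma\chi$ and $\alpha\kappa z_t=az_t$ to $u_t$. This proves the claim.

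For $t\ge N_0$, the gradient norm is at least $\sqrt{1+\gamma^2}$, so $\gamma\tilde\chi\ge t/N-\theta$. The record term thus vanishes near both $w_t$ and $\tilde w_t$. Also, $u/a$ is at the center of one select bump, where that bump is flat. Inductively, $u$ stays fixed and $\gamma\chi=t/N$. The select term is now locally $-a^2\sigma(\langle e_S,y\rangle)$.

**Step 4: amplification.** The line $y=re_S$ meets no cone other than that of $S$. On this line, $-\nabla_y\ell_z=Fe_S$, where

$$F=V'(r)+a^2\sigma'(r)-\sigma(x)U'(r)h_{z,S}.$$

The last term has size at most $1$, and it vanishes outside $[6,12]$. On that interval $V'\ge6$. So $F\ge0$, the iterates stay on the line, and $r$ never decreases.

The perturbed coordinate satisfies $r-F/10\le\tilde r\le r$. Let $\tilde F$ be the value of $F$ at the perturbed point.

- If $0\le r\le2$, then $F=r+a^2$ and $\tilde F=\tilde r_++a^2\ge0.9(r+a^2)$.
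- If $2\le r\le14$, then $F\le r+1$. Hence $\tilde r\in[1.7,14]$ and $\tilde F\ge1\ge(r+a^2)/15$.

Thus $r+a^2$ grows by a factor of at least $1+\alpha/15\ge e^{\min\{\alpha,1\}/16}$ per step until $r\ge14$. It starts at $a^2=e^{-8\Lambda}$. For $C_1$ large, we conclude that $r\ge14$ at all times $t\ge N/2$. At those times $F\le6$ and $\tilde r>12$, so $U=1$ near both $w_t$ and $\tilde w_t$.

**Step 5: response.** Let $G_s=\|\nabla\mathcal L(w_s)\|$ and $h_s=h_{z_s,S}$. Since $\sum_zh_{z,A}=0$, we have $G_s\ge|H'(x_s)|=\min\{1,|x_s|\}$. Put $\varphi(h)=h+\rho h/\sqrt{1+h^2}$. We claim that, for $s\ge N/2$,

$$|\partial_x\ell_{z_s}(\tilde w_s)-\varphi(h_s)|\le4G_s. \tag{4}$$

If $|x_s|>1$, then $G_s\ge1$, and the two terms have sizes at most $2$ and $1.1$. Otherwise, $\nabla\ell_{z_s}(w_s)$ is within $G_s$ of the vector whose only nonzero parts are $\xi_{z_s}$ in $\zeta$ and $h_s$ in $x$. Normalizing gives

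$$\big|\tilde x_s-\rho h_s/\sqrt{1+h_s^2}\big|\le(1+2\rho)G_s.$$

In this case $\partial_x\ell_{z_s}(\tilde w_s)=H'(\tilde x_s)+h_s$, which proves (4).

Now sum the $x$-updates over a window starting at $t\in[N/2,3N/4]$. Using $\alpha B\ge1$,

$$\Big|\frac1B\sum_{s=t}^{t+B-1}\varphi(h_s)\Big|\le2G_t+2G_{t+B}+\frac4B\sum_{s=t}^{t+B-1}G_s. \tag{5}$$

If $|x_t|$ or $|x_{t+B}|$ exceeds $1$, then (5) holds simply because its left side is at most $1.1$.

Write $\pi_S=|S|/Q$. Then $\varphi(h_s)=\omega(\mathbf 1\{z_s\in S\}-q)$, where $\omega=\varphi(1-\pi_S)+\varphi(\pi_S)\ge1$ and $q=\varphi(\pi_S)/\omega\in[0,2\pi_S]$. The left side of (5) is therefore at least $|\mu_t-q|$. Squaring, taking expectations and summing over $t$ gives $\mathrm{Err}\ge cR$. ∎

For the recursion (3), which includes SGD, this construction has dimension $O(KT+nm)$. Only the reduction from local preconditioners enlarges it further.

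As a first application, let the rule return a fixed set of $\lfloor Q/2\rfloor$ samples. Let $f(i)$ be the fraction of client $i$'s samples that lie in $S$. Then

$$\mathbb E[f(i)(1-f(i))]=\Big(1-\frac1m\Big)\frac{|S|(Q-|S|)}{Q(Q-1)}\ge\frac18 .$$

The variance of $\mu_t$ given $\mathcal F$ and the walk thus has mean at least $1/(8B)$. Take $B=\lceil\sqrt N\rceil$, or use $\mathcal E^*\ge c/N$ if $N<36$. On every network, this gives

$$\mathcal E^*\ge c\min\{1/\Lambda,N^{-1/2}\}. \tag{6}$$

### A.3 Lower Bound in Theorem 3.5

For large $T$, (6) gives the term $1/\sqrt{KT}$. Assume $\tau>0$, and let $x$ attain the maximum defining $\tau$.

Under a stationary walk, each split determines a law for the sequence of $K$-tuples of samples drawn in successive rounds. There are finitely many splits. So there is a length $k$ such that any two distinct laws already differ on $k$ consecutive rounds.

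The rule computes the empirical distribution of such strings in the first $N_0$ steps and picks a split whose law on strings is nearest. It returns the samples that this split assigns to clients with $x_i=1$. By the ergodic theorem, the chosen split has the same law as the true split with probability tending to $1$.

On that event, under a stationary walk, the indicators $\mathbf 1\{z_s\in S\}$ have the same joint law as $(1+x_{i(s)})/2$. For $B=Kb$, their window average has variance $(\tau+o(1))/(4b)$ as $b\to\infty$. For large $T$ and $t\ge N/2$, the law of $i(t)$ given $\mathcal F$ is at least half the uniform law. Hence $R\ge c\tau/b$. Apply Proposition A.3 with $b=\lceil\sqrt{\tau T}\rceil$. ∎

### A.4 Lower Bound in Theorem 3.3

We may assume that $n$ and $N$ exceed large absolute constants and that $i_0=0$. Let $c_0\le1$ be a small constant, fixed in the first case.

**The case $T\le c_0n^2$.** Let $S$ consist of all samples seen in the first $N_0$ steps. For $N/2\le t<N$, let $Y$ count the steps $s<N_0$ with $i(s)=i(t)$. By (1), $\mathbb EY\ge cK\sqrt T$ and $\mathbb EY^2\le CK^2T$. By the Paley–Zygmund inequality, $Y\ge cK\sqrt T$ with probability at least $c$. Therefore

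$$\Pr(z_t\in S)=\mathbb E\big[1-(1-1/m)^Y\big]\ge cp,$$

with a constant independent of $c_0$.

The walk visits $O(\sqrt T)$ clients in expectation. So $\mathbb E|S|/Q\le\min\{N/Q,C\sqrt T/n\}\le C\sqrt{c_0}\,p$. For $c_0$ small, Jensen's inequality gives

$$R\ge\min_t\big(\mathbb E\mu_t-2\mathbb E|S|/Q\big)_+^2\ge cp^2.$$

Proposition A.3 with $B=\lfloor N/5\rfloor$, together with (6), proves the theorem in this case.

**The case $T>c_0n^2$.** Now $p\asymp\min\{1,N/Q\}$. Let $J=\lceil\log_2m\rceil$, and let $C_2$ be a large constant. If $N<C_2J^2m/K$, then $pn/\sqrt T\le CJ^2/\sqrt N$, and (6) suffices. Otherwise we use the following lemma, which finds many nearby samples without observing any client labels.

**Lemma A.4.** *Suppose $n\ge C\log m$, $T>c_0n^2$ and $N\ge C_2J^2m/K$. There is a rule such that, with probability at least $c$, we have $|S|\ge cpQ/\Lambda^2$ and every sample in $S$ is stored within distance $n/6$ of client $0$.*

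*Proof.* Condition on the split and put $M=m/(Kn)$. A *hit* on a set $A$ is a step that draws a sample from $A$. Given any past,

$$\Pr(\text{a hit on }A\text{ within the next }3Kn^2\text{ steps})\ge c\min\{1,|A|/M\}. \tag{7}$$

To see this, let $X$ count the hits in rounds $n^2+1,\dots,2n^2$ from now. By (2), $\mathbb EX\ge c|A|/M$. By (1), the expected number of further hits in these rounds after any given hit is at most $C|A|/M$. So $\mathbb EX^2\le(1+C|A|/M)\,\mathbb EX$, and the second moment method gives (7).

*Building an anchor.* Assume $T\ge100n^2$. We show that, with probability at least $1/4$, the first $N/8$ steps yield a set $A$ of at least $M$ samples, all within distance $n/12$ of client $0$. If $M\le1$, take $A=\{z_0\}$.

Otherwise let $D=K\lfloor n/(24J)\rfloor$, which is at least $Kn/(48J)$ because $n\ge C\log m$. Call $D$ consecutive draws a *batch*, and let $A_0$ be the set of samples in the first batch. Given $A_j$ with $|A_j|<M$, start a collection equal to $A_j$. Repeatedly wait for a hit on $A_j$ and add the following batch. Stop when the collection has size at least $\min\{2|A_j|,M\}$, and call it $A_{j+1}$.

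There are at most $J$ stages. Each extends the distance from client $0$ by at most $D/K$, so the final set lies within distance $(J+1)D/K\le n/12$.

The collection always has size at most $M+D\le m/4$. Each draw is thus already in it with conditional probability at most $1/4$. By Markov's inequality, each batch adds at least $D/2$ new samples with conditional probability at least $1/2$. In particular, $|A_0|\ge D/2$ with probability at least $1/2$.

On that event, stage $j$ uses at most $8|A_j|/D$ batches in expectation. By (7), each wait and its batch take at most $CQ/|A_j|$ steps in conditional expectation. All stages together therefore take at most $CJQ/D\le CJ^2m/K$ steps in expectation. Since $D\le N/16$, Markov's inequality proves the claim when $C_2$ is large.

*Selecting steps.* Let $D_1=\lceil Kn^2/(C_3\Lambda)\rceil$, for a large constant $C_3$. If $T<100n^2$, select the first $\min\{D_1,N_0\}$ steps. Otherwise, divide the steps between $N/8$ and $N_0$ into complete intervals of length $4Kn^2$. Whenever the first $3Kn^2$ steps of an interval contain a hit on the anchor, select the $D_1$ steps after the first hit. Let $S$ be the set of samples drawn at selected steps, with $S=\emptyset$ if the anchor was needed and not completed.

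Given the anchor, (7) shows that the expected fraction of successful intervals is at least $c$. In both cases, then, at least $cN/(C_3\Lambda)$ steps are selected with probability at least some constant $c_1$ independent of $C_3$.

Any $D_1$ steps span at most $n^2/(C_3\Lambda)+2$ moves. If this number is at most $4$, the displacement is at most $n/12$. Otherwise, the maximal Azuma inequality bounds the probability of a displacement above $n/12$ by $2e^{-C_3\Lambda/576}$. Choose $C_3$ so that the union bound over all $N$ starting steps is at most $c_1/4$. Outside this event, $S$ lies within distance $n/6$ of client $0$.

Finally, by (1), the expected number of pairs $s,t<N$ with $z_s=z_t$ is at most $N+CN^2/Q$. Except with probability $c_1/4$, their number is at most $C(N+N^2/Q)$. By the Cauchy–Schwarz inequality, $|S|$ is at least the squared number of selected steps divided by this number of pairs. Hence $|S|\ge c\min\{N,Q\}/\Lambda^2$ with probability at least $c_1/2$. ∎

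We now finish the theorem. Put $\beta=cp/\Lambda^2$ and condition on $\mathcal F$, on the event of Lemma A.4. Let $f(i)$ again be the fraction of client $i$'s samples in $S$. Given the walk, $\mu_t$ has mean $Z=\sum_j\omega_jf(i_j)$. The weights $\omega_j$ are nonnegative, sum to $1$, and are supported on at most $B/K+2$ consecutive rounds.

By Jensen's inequality and (2), for every $q$,

$$\mathbb E[(\mu_t-q)^2\mid\mathcal F]\ge c\operatorname{Var}_{\rm stat}(Z),$$

where the variance is taken under the stationary walk.

All eigenvalues of $P$ are nonnegative. The function $\sqrt2\cos(2\pi i/n)$ is a unit eigenfunction for the uniform measure, with eigenvalue $\lambda=\cos^2(\pi/n)$. Its inner product with $f$ is at least $\beta/\sqrt2$, because the cosine is at least $1/2$ on the support of $f$. Keeping only this eigenfunction,

$$\operatorname{Var}_{\rm stat}(Z)\ge\frac{\beta^2}2\sum_{j,j'}\omega_j\omega_{j'}\lambda^{|j-j'|}\ge c\beta^2\min\{1,Kn^2/B\}.$$

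For the last step, group the rounds into runs of length $n^2$. Within a run $\lambda^{|j-j'|}\ge c$, and the Cauchy–Schwarz inequality applies to the total weights of the runs. Thus $R\ge c\beta^2\min\{1,Kn^2/B\}$.

Let $\epsilon=\min\{\beta^2,\beta n/\sqrt T\}$. If $\epsilon N<8$, then $\mathcal E^*\ge c/N\ge c\epsilon$. Otherwise take $B=\lceil\epsilon N/8\rceil$, so that $B/N\ge\epsilon/8$ and $R\ge c\epsilon$. In both cases, Proposition A.3 gives

$$\mathcal E^*\ge c\min\{1/\Lambda,\epsilon\}\ge c\Lambda^{-4}\min\{p^2,pn/\sqrt T\}.$$

Together with (6), this proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** If $p<1$, both $p^2$ and $pn/\sqrt T$ are at least $K^2T/m^2=KN/m^2$. Moreover, $N^{-1/2}+KN/m^2\ge(K/m^2)^{1/3}$. If $p=1$, then $\Phi\ge\min\{1,n/\sqrt T\}$. Hence

$$\Phi\ge\min\{1,(K/m^2)^{1/3},n/\sqrt T\}.$$

By Theorem 3.3, the assumption on $\varepsilon$ forces $n/\sqrt T\le C\Lambda^4\varepsilon$. ∎

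## B Future Directions

We have not removed the factor $\Lambda^4$ or the condition $n\gtrsim\log m$ from Theorem 3.3, and Theorem 3.5 gives no explicit $T_0$. A finite-time rate for every network would need a quantitative account of how much of the split can be inferred from repeated samples. It also remains open how the rate changes when the dimension is bounded, since our construction needs room to store the samples it has seen.
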